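# Data-driven verification of passivity for nonlinear systems: a complete test for one input and an obstruction for several

Claude

*Autonomous unpublished manuscript*

**Abstract.** Set-membership tests for dissipativity of nonlinear systems search for one storage function shared by all systems that explain the data. We show that no such function exists for passivity in continuous time, and we determine when passivity can be verified nevertheless. We consider input-affine systems with unconstrained inputs and a known equilibrium. Dynamics and output map are known only through finitely many samples and bounds on their derivatives up to some order of at least two. With two or more inputs, no finite data set verifies passivity, even without noise. With one input and a controllable linearization, noisy data can verify it if and only if the system is strictly passive near the operation set and no complete integral curve of the input vector field lies in that set. In this case a sum-of-squares test succeeds on all sufficiently dense and accurate data. The test gives each consistent system its own storage function. The results extend to quadratic supply rates with a singular input weight, where only the unweighted inputs count.

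## I. Introduction

Dissipativity [2] allows a controller to be designed without a model of the plant. Passivity is its most widely used instance, because a passive plant tolerates negative output feedback of arbitrary gain [3], [4]. It is therefore natural to infer it directly from measurements.

For linear systems, dissipativity is verified from data in [5]–[7]. For general nonlinear systems, Martin and Allgöwer [1] enclose the dynamics in an envelope built from Taylor polynomials, noisy samples, and derivative bounds. They then search for a storage function valid on the whole envelope by sum-of-squares (SOS) optimization. Related methods are surveyed in [8], and [9] gives statistical guarantees for a kernel approach. The works [10], [11] seek some port-Hamiltonian model that explains the data, which does not make every consistent system passive. Polynomial approximation of known systems is used for passivity analysis in [12].

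Passivity with unconstrained inputs is the example by which [1] motivates regional dissipativity, but all its computations concern $\mathcal L_2$-gains. The two properties differ in an essential way. A strict gain bound is an inequality and survives small model errors. A differentiable storage function $V$ of a passive system $\dot x=f(x)+G(x)u$, $y=h(x)$ must satisfy the *equality* $G^T\nabla V=h$ [3], and finite data never determine $G$ exactly.

The contribution of this article is to decide when passivity can be verified despite this equality. We treat input-affine systems with a known equilibrium and $m$ unconstrained inputs that the supply rate does not weight.

- The consistent systems never share a storage function. For $m\ge2$, one of them is not dissipative at all, so no method can succeed (Theorem 8).
- For $m=1$, the equality can be replaced by a bound on the gradient of its residual. This yields a convex test that certifies exact dissipativity (Theorem 10).
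- For $m=1$ and a controllable linearization, we characterize the systems that noisy data can verify. The test succeeds on each of them (Theorem 12).

We also show that Lipschitz bounds as in [18] are insufficient and that input affinity cannot be dropped. For $m\ge2$, we find the exact order of the unavoidable shortage of passivity and give a structural prior that removes it.

For linear systems, the underlying facts are classical. Strict positive realness is robust for scalar transfer functions of relative degree one (see [13] for robust versions), whereas several inputs require a symmetric high-frequency gain. The nonlinear obstruction is related to Goh's conditions [14], and it arises even when the system is known near the equilibrium. Our proofs borrow the solvability of transport equations for non-trapping fields [15] and Friedrichs' commutator estimate [16]. Smooth storage functions need not exist in general [17], so we start from continuous ones. To our knowledge, neither the nonlinear characterization nor a complete convex test was known.

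Section II collects preliminaries and Section III states the problem. Section IV proves the obstructions. Section V contains the test and the characterization. Section VI examines the prior knowledge, Section VII returns to several inputs, and Section VIII concludes.

## II. Notation and preliminaries

We write $|\cdot|$ for the Euclidean norm and its induced norms, and $L_gV=\nabla V\cdot g$. The norm $\|\cdot\|_{C^j}$ is the largest supremum of a partial derivative of order at most $j$. Positive constants $c,C$ may change from line to line. For a set $\mathbb X$, let $\mathbb X_\alpha=(1+\alpha)\mathbb X$. We use two published results.

**Proposition 1 (Kalman–Yakubovich–Popov lemma [19]).** Let $(A,B)$ be controllable and let $\sigma(x,w)$ be a real quadratic form. Suppose its Hermitian extension is nonnegative whenever $\mathrm i\omega x=Ax+Bw$ with $\omega\in\mathbb R$. Then there is $P=P^T$ with $2x^TP(Ax+Bw)\le\sigma(x,w)$ for all $x,w$.

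**Proposition 2 (SOS certificates [20]).** Let $\{x:w_i(x)\le0\ \forall i\}$ be described by finitely many polynomials, one of which defines a ball. Every symmetric polynomial matrix that is positive definite on this set equals $S_0-\sum_iw_iS_i$ for some SOS matrices $S_i$.

## III. Data, envelopes, and storage functions

### A. Problem setup

Consider the system $\Sigma=(f_0,F,G,h)$ given by
$$\dot x=f(x,v)+G(x)u,\qquad y=h(x),\qquad f(x,v)=f_0(x)+F(x)v.\tag{1}$$
Here $x\in\mathbb R^n$ with $n\ge2$, and $u,y\in\mathbb R^m$ with $m\geq1$. The additional input $v\in\mathbb R^{n_v}$ may be absent. The columns of $G$ are $g_1,\dots,g_m$. With $z=(x,v)$, the supply rate is
$$s=y^Tu+p(z),\tag{2}$$
where $p$ is a known quadratic form with $p(0,v)>0$ for $v\ne0$.

Passivity is the case $n_v=0$, $p=0$. Any $(Q,S,R)$ supply rate in state and input with singular $R\succeq0$ takes the form (2) after an orthogonal change of inputs, with $m=\dim\ker R$.

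The operation set $\mathbb X$ is compact and convex, contains the origin in its interior, and is described as in Proposition 2. Prior knowledge and data refer to a compact convex set $\mathbb D$ whose interior contains $\mathbb X$.

**Assumption 3 (Prior knowledge).** For known $k\ge1$ and $M$, let $\mathcal F$ be the class of $C^{k+1}$ systems (1) on $\mathbb D$ with $f_0(0)=0$, $h(0)=0$, and $\|\Sigma\|_{C^{k+1}}\le M$. The true system belongs to $\mathcal F$ and satisfies this bound strictly.

Assumption 3 is in force throughout. By a *controllable linearization* we mean controllability of (1) linearized at the origin, using both $u$ and $v$.

**Definition 4 (Dissipativity).** A system is dissipative on a set $O$ if there is a continuous $\lambda:O\to\mathbb R$ with
$$\lambda(x(T))-\lambda(x(0))\le\int_0^Ts\,\mathrm dt$$
along all trajectories in $O$ with piecewise continuous inputs. It is strictly dissipative if this holds for $s-c|z|^2$ with some $c>0$.

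On the compact set $\mathbb X$, adding a constant makes $\lambda$ nonnegative, so this agrees with the definition in [1].

A data set consists of finitely many points $(x_i,v_i,u_i)$ with $x_i\in\mathbb D$, and measurements of $(\dot x,y)$ at these points with error at most $\delta$. A system in $\mathcal F$ is *consistent* if it reproduces the measurements within $\delta$.

**Definition 5 (Verifiability).** A data set is informative if every consistent system is dissipative on $\mathbb X$, each with its own storage function. The true system is verifiable if there are finitely many sample points and a $\delta>0$ such that every data set it can produce at these points is informative.

Any sound verification method can succeed only on informative data.

### B. Data-based envelope

As in the incremental analysis of [1], we need an envelope for first derivatives as well as for values. For $\delta>0$, there is a polynomial model $\hat\Sigma\in\mathcal F$ that reproduces the data within $2\delta$, because polynomials are dense in $C^{k+1}$. Finding one of a given degree is a convex problem.

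**Lemma 6 (Envelope).** Let the sample points be $\rho$-dense in $\mathbb P=\mathbb D\times[-1,1]^{n_v+m}$. Then every consistent system satisfies
$$|f-\hat f|\le e|z|,\qquad |G-\hat G|,\ |DG-D\hat G|,\ |Dh-D\hat h|\le e\tag{3}$$
on $\mathbb D$, with $e=C(\delta^{k/(k+1)}+\rho^k)$. The constant depends only on $M$, $k$, $\mathbb D$, and the dimensions.

*Proof.* Let $E$ be the difference of the two maps $(x,v,u)\mapsto(\dot x,y)$, so that $|E|\le3\delta$ at the samples. Fix $\zeta\in\mathbb P$ and let $\mathbb P_t=\zeta+t(\mathbb P-\zeta)$ for $t\le1$. After rescaling $\mathbb P_t$ to $\mathbb P$, the samples it contains are $C\rho/t$-dense.

Hence, for $t\ge C_0\rho$, a polynomial of degree $k$ is bounded on $\mathbb P_t$ by twice its maximum modulus over these samples. Applied to the Taylor polynomial of $E$ at $\zeta$, this gives
$$|E(\zeta)|+t|DE(\zeta)|\le C(\delta+t^{k+1}).$$
Take $t=\max\{C_0\rho,\delta^{1/(k+1)}\}$. If this exceeds one, the prior bound suffices. The first inequality in (3) also uses $f_0(0)=\hat f_0(0)=0$. ∎

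### C. Properties of continuous storage functions

**Lemma 7 (Necessary conditions).** Let $\lambda$ be a continuous storage function on an open set $O\ni0$ for the supply rate (2), where $p$ may be any quadratic form.

(a) Along each integral curve $\gamma:[0,T]\to O$ of $g_i$,
$$\lambda(\gamma(T))-\lambda(\gamma(0))=\int_0^Th_i(\gamma)\,\mathrm d\tau.\tag{4}$$

(b) For each fixed $v$, we have $L_f\lambda\le p$ in the sense of distributions, in any $C^2$ coordinates.

(c) If the linearization is controllable, then $|\lambda(x)-\lambda(0)|\le C|x|^2$ near the origin. Moreover, the linearization and the quadratic part of $s$ satisfy the frequency condition of Proposition 1.

Part (c) uses only small inputs and also holds for the supply rate $s+\nu|u|^2$.

*Proof.* (a) Apply $v=0$ and $u=Ne_i$ for the time $T/N$, and let $N\to\infty$. This gives "$\le$". The input $u=-Ne_i$, applied from $\gamma(T)$, gives "$\ge$".

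(b) Apply $u=0$ and the constant input $v$ for a time $t$. Integrate the dissipation inequality against a nonnegative test function, change variables by the flow, divide by $t$, and let $t\to0$.

(c) By the inverse function theorem, one can steer from $0$ to $x$, and from $x$ to $0$, in unit time with inputs and states of size $O(|x|)$. The supply is $O(|x|^2)$, which proves the bound.

Next take a sinusoidal or constant solution of the linearization. Scale its initial state and inputs by $\varepsilon$ and apply them to (1). Dividing the dissipation inequality by $\varepsilon^2$ and letting $\varepsilon\to0$ bounds the integral of the quadratic supply over $[0,T]$ from below, uniformly in $T$. Its mean is therefore nonnegative, which is the frequency condition. ∎

## IV. Obstructions to data-driven verification

Equation (4) is sensitive to the speed at which a curve is traversed. The data cannot fix this speed between the samples.

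**Theorem 8 (Obstructions).** Consider any finite data set from the true system, with $\delta\ge0$.

(a) The consistent systems have no common continuous storage function on $\mathbb X$.

(b) If $m\ge2$, some consistent system is not dissipative on $\mathbb X$.

*Proof.* Choose an open ball $B\subset\mathbb X$ containing neither the origin nor a sampled state. Every modification that is supported in $B$ and small in $C^{k+1}$ is consistent. After such a modification, if needed, and after shrinking $B$, we may assume that $h_1$ and $g_1$ vanish nowhere on $B$. For $m\ge2$, we may also assume that $g_1,g_2$ are linearly independent on $B$ and that a linear function $\ell$ increases strictly along both.

For a small smooth $\varphi\ge0$ supported in $B$, let $\Sigma_\varphi$ arise from replacing $g_1$ by $(1+\varphi)g_1$. An arc of $g_1$ is also an arc of the new field. The integral in (4) changes from $\int h_1\,\mathrm d\tau$ to $\int h_1/(1+\varphi)\,\mathrm d\tau$. These values differ unless $\varphi$ vanishes on the arc, which proves (a).

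For (b), let $t\in(0,\tau_0)^{n+1}$ with $\tau_0$ small. Starting at the center of $B$, follow $g_1$ for time $t_1$, then $g_2$ for time $t_2$, and so on alternately. The endpoint is a continuous map from an open subset of $\mathbb R^{n+1}$ to $\mathbb R^n$. By invariance of domain, two vectors $t\ne t'$ give the same endpoint.

Let $j$ be the first index with $t_j\ne t_j'$. Then $j\le n$, since otherwise one path would extend the other and end at a larger value of $\ell$. The paths thus separate at a point where one continues along $g_1$ and the other along $g_2$. Both are graphs over $\ell$, with different slopes there. Consequently, some point $x^*$ inside a $g_1$-arc of one path does not lie on the other path.

Choose $\varphi$ positive at $x^*$, with support meeting the two paths only in this arc. Passing from $\Sigma$ to $\Sigma_\varphi$ changes the sum of the integrals (4) along exactly one path. For a dissipative system, the two sums agree, since both equal the same increment of $\lambda$. Hence $\Sigma$ and $\Sigma_\varphi$ are not both dissipative. ∎

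The ball can be placed anywhere in $\mathbb X$. If $h_1\neq0$ and $g_1,g_2$ are independent there, only the gain of one actuator is altered. The conclusion then persists even when $f$ and $h$ are known exactly and $G$ is known outside the ball.

## V. Data-driven verification for one unweighted input

In this section $m=1$ and $G=g$. By Theorem 8(a), the storage function must depend on the unknown system. We write it as $V+W$. The polynomial $V$ is computed from the data, while the correction $W$ is only shown to exist and to be small.

### A. Correction of an approximate storage function

Let $\mathbb X'=\mathbb X_\alpha\subset\mathbb D$ with $\alpha>0$. Let $d$ be the distance from $\mathbb X$ to the complement of $\mathbb X'$, and let $\bar R=\max_{\mathbb X'}|x|$.

**Lemma 9 (Correction).** Let $\theta$ be a polynomial with $\theta(0)=0$ and $L_g\theta\ge1$ on $\mathbb X'$. Set $\bar g=g/L_g\theta$, and let $K$ bound $|\nabla\theta|$, $|\bar g|$, $|D\bar g|$, and $|\nabla(1/L_g\theta)|$ on $\mathbb X'$.

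If $r\in C^1(\mathbb X')$ satisfies $r(0)=0$ and $|\nabla r|\le\eta$, then there is a $C^1$ function $W$ near $\mathbb X$ with $W(0)=0$ and
$$L_gW=r,\qquad|\nabla W(x)|\le\Gamma\eta|x|\qquad\text{on }\mathbb X,$$
where
$$\Gamma=K(1+K^2)+K\exp(K^2\bar R)\left(1+K\bar R+24K^2\bar R^2/d^2\right).\tag{5}$$

*Proof.* We integrate $r$ from the level set $\theta=0$ and switch the integrand off before the curve leaves $\mathbb X'$. Let $\bar r=r/L_g\theta$, and let $\gamma_\tau(x)$ be the flow of $-\bar g$. Define the $C^1$ functions
$$\omega(x)=\frac{6K}{d^3}\operatorname{dist}(x,\mathbb X)^2,\qquad\beta(t)=\max\{1-t^2,0\}^2,$$
and set
$$W(x)=\int_0^{\theta(x)}\beta(\Omega(x,\tau))\,\bar r(\gamma_\tau(x))\,\mathrm d\tau,\qquad\Omega(x,\tau)=\int_0^\tau\omega(\gamma_\sigma(x))\,\mathrm d\sigma.$$
The integrand is taken to be zero once $|\Omega|\ge1$. A curve of speed at most $K$ that travels from $\mathbb X$ to distance $d$ accumulates $|\Omega|\ge2$. Thus only points at distance less than $d$ from $\mathbb X$ contribute, and $W$ is well defined and $C^1$ near $\mathbb X$.

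Since $L_{\bar g}\theta=1$, a shift of the integration variable gives
$$W(\gamma_{-t}(x))=\int_{-t}^{\theta(x)}\beta\left(\int_{-t}^\tau\omega(\gamma_\sigma(x))\,\mathrm d\sigma\right)\bar r(\gamma_\tau(x))\,\mathrm d\tau.$$
Differentiate at $t=0$. As $\omega=0$ on $\mathbb X$, we obtain $L_{\bar g}W=\bar r$ there, that is, $L_gW=r$.

For $x\in\mathbb X$ and all contributing $\tau$, we have $|\tau|\le K|x|$. Therefore
$$|\gamma_\tau|\le(1+K^2)|x|,\qquad|D\gamma_\tau|\le\exp(K^2\bar R).$$
Moreover, $|\bar r(x')|\le\eta|x'|$, $|\nabla\bar r|\le\eta(1+K\bar R)$, $|\beta'|\le2$, and $|\nabla\omega|\le12K/d^2$ at the contributing points. Differentiating the upper limit of the integral yields the first term of (5). Differentiating the integrand yields the second. ∎

### B. Verification by SOS optimization

Suppose a polynomial $\theta$ with $\theta(0)=0$ satisfies
$$L_{\hat g}\theta-e|\nabla\theta|\ge1\quad\text{on }\mathbb X'.\tag{6}$$
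Then $L_g\theta\ge1$ for all systems in the envelope (3). From $\hat\Sigma$, $e$, and $\theta$, one obtains a constant $K$ for Lemma 9 and a constant $\Lambda$ with $|f|\le\Lambda|z|$, both valid for all these systems.

**Theorem 10 (Dissipativity verification).** Let (6) hold. Suppose there are scalars $\kappa,\eta$ and a polynomial $V$ with $V(0)=0$ and $\nabla V(0)=0$ such that
$$-\kappa I\preceq\nabla^2V\preceq\kappa I\quad\text{on }\mathbb X',\tag{7}$$
$$|\nabla(\hat h-L_{\hat g}V)|\le\eta-e-\kappa e(1+\bar R)\quad\text{on }\mathbb X',\tag{8}$$
$$p(z)-L_{\hat f}V\ge(\kappa e+\Gamma\Lambda\eta)|z|^2\quad\text{on }\mathbb X\times\mathbb R^{n_v}.\tag{9}$$
Then every system in $\mathcal F$ that satisfies (3) is dissipative on $\mathbb X$. It has a $C^1$ storage function $\lambda$ with $|\lambda-V|\le\Gamma\eta|x|^2/2$.

*Proof.* Fix such a system and let $r=h-L_gV$. Then $r(0)=0$, and (3), (7), and (8) give $|\nabla r|\le\eta$. Take $W$ from Lemma 9 and set $\lambda=V+W$. On $\mathbb X$, we have $L_g\lambda=h$ and
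$$L_f\lambda\le L_{\hat f}V+\kappa e|z|^2+\Gamma\Lambda\eta|z|^2\le p(z).$$
Hence $\dot\lambda\le yu+p(z)$. The bound on $\lambda-V$ follows by integrating $\nabla W$ from the origin. ∎

If $V\ge c|x|^2$ with $c>\Gamma\eta/2$, all these storage functions are positive definite, as passivity-based control requires.

Conditions (6)–(8) are pointwise linear matrix inequalities, with norm bounds expressed by Schur complements. For (9), write the difference of the two sides as $z^T\Pi(x)z$ with a polynomial matrix variable $\Pi$, and require $\Pi\succeq0$ on $\mathbb X$.

**Algorithm 11 (Data-driven verification).**

1. Fit a polynomial model $\hat\Sigma$ and compute $e$ in (3).
2. Choose $\alpha$ and find $\theta$ satisfying (6) by SOS optimization.
3. Compute $K$, $\Lambda$, and $\Gamma$.
4. Find $V,\kappa,\eta$ satisfying (7)–(9) by SOS optimization.

For fixed degrees, steps 2 and 4 are semidefinite programs.

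### C. Characterization of the verifiable systems

Call $g$ *non-trapping* if no integral curve of $g$ defined for all times lies in $\mathbb X$. The following is our main result.

**Theorem 12 (Characterization and completeness).** Let $m=1$ and let the true system have a controllable linearization. The following are equivalent.

(i) The system is verifiable.

(ii) The field $g$ is non-trapping, and the system is strictly dissipative on an open neighbourhood of $\mathbb X$ with a continuous storage function.

(iii) The field $g$ is non-trapping, and near $\mathbb X$ there is a $C^2$ function $V$ such that, for some $c>0$ and all $v$,
$$\nabla V(0)=0,\qquad G^T\nabla V=h,\qquad L_fV\le p(z)-c|z|^2.\tag{10}$$

(iv) There are $\alpha,\theta,K,\Lambda$ such that, whenever $\rho$ and $\delta>0$ are small enough, Algorithm 11 succeeds with sufficiently large degrees.

*Proof.* Lemma 6 and Theorem 10 give (iv)⇒(i).

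**(i)⇒(ii).** Consider the exact measurements, which are informative for some noise bound $\delta>0$.

We first enlarge the domain. Let $\chi$ be a smooth cutoff equal to one on $\mathbb X$ and supported in the interior of $\mathbb D$. Put $\Theta(x)=x+\alpha\chi(x)x$. To a system $\Sigma'=(f',g',h')$ with $f'(0,0)=0$ and $h'(0)=0$, associate
$$\left(\frac{f'(\Theta(x),v)}{1+\alpha},\ \frac{g'(\Theta(x))}{1+\alpha},\ h'(\Theta(x))\right).$$
There is $\varepsilon_0>0$ such that this system is consistent whenever $\alpha\le\varepsilon_0$ and $\|\Sigma'-\Sigma\|_{C^{k+1}}\le\varepsilon_0$. On $\mathbb X$, it is $\Sigma'$ in rescaled coordinates. Thus every such $\Sigma'$ is dissipative on $\mathbb X_\alpha$, with $p$ replaced by
$$p_\alpha(z)=p\big(x/(1+\alpha),v\big)=p(z)+O(\alpha|z|^2).$$

To obtain strictness, fix a small $\varepsilon$ and take $f'=f\pm\varepsilon x_jg$ and $h'=h\pm\varepsilon x_j$. This is the true dynamics driven by $u'=u\pm\varepsilon x_j$. Hence the true dynamics are dissipative for both supply rates
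$$(y\pm\varepsilon x_j)(u'\mp\varepsilon x_j)+p_\alpha.$$
Averaging the two storage functions gives dissipativity for $yu'+p_\alpha-\varepsilon^2x_j^2$.

If $n_v>0$, write $p=(v+Nx)^TR_v(v+Nx)+q(x)$ with $R_v\succ0$. Take $f'(x,v)=f(x,v')$ with $v'=v+\varepsilon(v+Nx)$. In terms of $v'$, this lowers the supply rate by a fixed positive multiple of $(v'+Nx)^TR_v(v'+Nx)$, up to $O(\alpha|z|^2)$.

Averaging all these inequalities gives dissipativity on $\mathbb X_\alpha$ for $s-(2c-C\alpha)|z|^2$, where $c$ and $C$ do not depend on $\alpha$. For small $\alpha$, this is strict dissipativity.

Suppose a complete integral curve $\gamma$ of $g$ lies in $\mathbb X$. Applying (4) to the outputs $h$ and $h+\varepsilon|x|^2$ shows that $\int_0^\infty|\gamma|^2\,\mathrm d\tau<\infty$. Since $\gamma$ has bounded speed, it tends to zero, and so $g(0)=0$.

Now choose a small $x_0\ne0$ and put $g'=g-g(x_0)$. Choose $h'\in\{h,h+\varepsilon|x|^2\}$ with $h'(x_0)\ne0$. The constant integral curve $x_0$ of $g'$ violates (4). Hence $g$ is non-trapping.

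**(ii)⇒(iii).** Let $\lambda$ be a storage function for $s-c|z|^2$ on an open set $O\supset\mathbb X$, with $\lambda(0)=0$. By compactness, there are dilates $\mathbb X'$ and $\mathbb X''$ of $\mathbb X$ with
$$\mathbb X\subset\operatorname{int}\mathbb X',\qquad\mathbb X'\subset\operatorname{int}\mathbb X'',\qquad\mathbb X''\subset O,$$
such that $\mathbb X''$ contains no complete integral curve of $g$. Every integral curve then leaves $\mathbb X''$ in both time directions, since otherwise its limit set would contain a complete one.

*Step 1: An invariant partition of unity.* For $\bar x\in\mathbb X'$, follow $g$ in both directions until just after the first exit from $\mathbb X''$. This gives an embedded arc in $O$ with endpoints outside $\mathbb X''$.

Let $(\xi,\tau)$ denote the point reached from $\bar x+\xi$, with $\xi\perp g(\bar x)$, after following $g$ for time $\tau$. These are $C^2$ coordinates on a thin tube around the arc, whose end faces lie outside $\mathbb X''$. In them, $g=\partial_\tau$. A compactly supported smooth function of $\xi$, extended by zero, is therefore $C^2$ on $\operatorname{int}\mathbb X''$ and constant along $g$.

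Take finitely many nonnegative functions of this kind whose sum is positive on $\mathbb X'$, and divide by the sum. This gives a $C^2$ partition of unity $\chi_j$ near $\mathbb X'$, subordinate to tubes $T_j$, with $L_g\chi_j=0$.

*Step 2: Smoothing.* By (4), on $T_j$ we have $\lambda=H_j+Z_j(\xi)$, where $H_j=\int_0^\tau h\,\mathrm d\tau$ is $C^2$ and $Z_j$ is continuous. With a standard mollifier $\phi_\varepsilon$ in the tube coordinates, let
$$V_{j,\varepsilon}=H_j+Z_j*\phi_\varepsilon.$$
Then $L_gV_{j,\varepsilon}=h$, and $V_{j,\varepsilon}\to\lambda$ locally uniformly.

Let $a$ be the $C^1$ field $f(\cdot,v)$ in these coordinates. At a point $\zeta$, the difference $L_a(Z_j*\phi_\varepsilon)-(L_aZ_j)*\phi_\varepsilon$ equals
$$\int Z_j(\zeta')\Big[(a(\zeta)-a(\zeta'))\cdot\nabla\phi_\varepsilon(\zeta-\zeta')+\operatorname{div}a(\zeta')\,\phi_\varepsilon(\zeta-\zeta')\Big]\mathrm d\zeta'.$$
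The bracket has integral zero and $L^1$ norm at most $C(1+|v|)$. Since $Z_j$ is continuous, the difference is $o(1)(1+|v|)$, locally uniformly as $\varepsilon\to0$.

Set $V_\varepsilon=\sum_j\chi_jV_{j,\varepsilon}$. Derivatives of the partition contribute $\sum_j(V_{j,\varepsilon}-\lambda)L_f\chi_j$, which is of the same order. The terms of $p-c|z|^2$ that are quadratic in $v$ have constant coefficients, so mollification does not change them. By Lemma 7(b), on $\mathbb X'$,
$$L_gV_\varepsilon=h,\qquad L_fV_\varepsilon\le p-c|z|^2+o(1)(1+|v|),\qquad V_\varepsilon\to\lambda.\tag{11}$$

*Step 3: The integral curve through the origin.* The error in (11) exceeds the margin near the origin, so a different function is needed there. By Lemma 7(c) and Proposition 1, the linearization has a storage function $x^TPx$ for the quadratic part of $s-c|z|^2$. This form is linear in $u$, so $2Pg(0)=\nabla h(0)$.

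On a tube $T_0$ built at $\bar x=0$, define $V_0=H_0+\xi^TP\xi$. Then $L_gV_0=h$. The difference $V_0-x^TPx$ vanishes at $\tau=0$. Its $\tau$-derivative $h-2x^TPg$ vanishes at the origin together with its gradient. Thus $\nabla V_0=2Px+o(|x|)$, and
$$L_fV_0\le p-\tfrac c2|z|^2\tag{12}$$
holds for all small $x$ and all $v$.

We need (12) along the whole axis $\xi=0$ of the tube. By Lemma 7(c),
$$|\lambda-V_0|=|Z_0(\xi)-\xi^TP\xi|\le C|\xi|^2\tag{13}$$
for small $\xi$ and all $\tau$. So $\lambda$ is differentiable on the axis, with $\nabla\lambda=\nabla V_0$. The dissipation inequality gives $L_fV_0\le p-c|z|^2$ there. Away from the origin, $|z|^2$ dominates $1+|v|$. By continuity, there is therefore $\rho_0>0$ such that (12) holds for all $v$ on the part of $T_0\cap\mathbb X''$ where $|\xi|\le\rho_0$.

*Step 4: Gluing.* For any $\mu>0$, there is a smooth cutoff $\sigma(\xi)\in[0,1]$ that equals one near zero, is supported in $|\xi|<\rho_0$, and satisfies $|\nabla\sigma|\le\mu/|\xi|$. A slowly varying function of $\ln|\xi|$ has these properties. Set
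$$V=\sigma V_0+(1-\sigma)V_\varepsilon.$$
Then $V$ is $C^2$, $\nabla V(0)=0$, and $L_gV=h$.

The gluing adds the term $(V_0-V_\varepsilon)L_f\sigma$ to $L_fV$. We have $|f|\le C|z|$, and $|\xi|\le C|x|$ on the support of $\sigma$. Hence (13) gives
$$|(V_0-\lambda)L_f\sigma|\le C\mu|z|^2.$$
Fix $\mu$ with $C\mu\le c/8$. The remaining term $(\lambda-V_\varepsilon)L_f\sigma$ and the error from (11) are $o(1)(1+|v|)$. They occur only where $\sigma\ne1$, which is bounded away from the origin. For small $\varepsilon$, their sum is at most $c|z|^2/8$. This proves (10) on $\mathbb X'$ with the constant $c/4$.

**(iii)⇒(iv).** Choose $\mathbb X'$ so close to $\mathbb X$ that (10) holds near it and Step 1 applies. If $\tau_j$ is the time coordinate of $T_j$, then $\theta_0=\sum_j\chi_j\tau_j$ satisfies $L_g\theta_0=1$. Approximating $2(\theta_0-\theta_0(0))$ in $C^1$ gives a polynomial $\theta$ with $\theta(0)=0$ that satisfies (6) strictly for all small $e$. Fix $K$ and $\Lambda$ valid for all small $e$, and hence $\Gamma$.

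Approximate $V-V(0)$ within $\varepsilon$ in $C^2(\mathbb X')$ by a polynomial without constant or linear terms. It satisfies (7) strictly with $\kappa$ independent of $\varepsilon$, and (8) strictly with $\eta=C(\varepsilon+e)$. Let $\Psi(z)$ be the difference of the two sides of (9). By (10), $\Psi(z)\ge c|z|^2/2$ for small $\varepsilon$ and $e$.

Proposition 2 gives SOS certificates for (6)–(8). The polynomial $\Psi$ has no constant or linear terms and has degree at most two in $v$. Hence $\Psi=z^T\Pi_0(x)z$ for a symmetric polynomial matrix $\Pi_0$, and $\Pi_0\succ0$ near $x=0$. Let
$$J(x)=\operatorname{diag}\big(|x|^2I-xx^T,\ 0\big)\succeq0,$$
so that $z^TJ(x)z=0$. For $x\ne0$, the kernel of $J(x)$ consists of the vectors $(tx,v)$. On these, the form $\Pi_0(x)$ equals
$$t^2\Psi(x,v/t)\ge c|(tx,v)|^2/2,$$
and the bound extends to $t=0$ by continuity. Thus $\Pi_0$ is positive definite on the kernel of $J$. By compactness, $\Pi=\Pi_0+bJ\succ0$ on $\mathbb X$ for large $b$. Proposition 2 now certifies (9).

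Finally, Lemma 6 makes $e$ as small as required. ∎

Only the implication (i)⇒(ii) uses that the output map is uncertain. Conditions (ii) and (iii) remain sufficient when $h$ is known.

### D. Example

On $\mathbb X=[-1,1]^2$, consider passivity of
$$\dot x_1=-x_1+(1+x_1^2)u,\qquad\dot x_2=x_1-x_2,\qquad y=x_1.$$
The linearization is controllable, and $g$ is non-trapping because $x_1$ increases along it. The function $V=\frac12\ln(1+x_1^2)+\frac14x_2^2$ satisfies $L_gV=y$, and $L_fV\le-|x|^2/5$ near $\mathbb X$. By Theorem 12, Algorithm 11 verifies passivity from finite noisy data.

By (4), every storage function obeys $\partial\lambda/\partial x_1=x_1/(1+x_1^2)$, so none is polynomial. A direct SOS search for a storage function therefore fails at every degree, even if this polynomial system is known exactly.

## VI. Necessity of the prior knowledge

Theorem 10 uses an envelope for the Jacobian of $g$, which is why we assumed $k\ge1$. A Lipschitz bound cannot replace it, even if the system is known near the equilibrium.

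**Proposition 13 (Lipschitz bounds do not suffice).** Let $m=1$, $g(0)\ne0$, and $\nabla h(0)\ne0$, and let the linearization be controllable. There are a compact set $B\subset\mathbb X\setminus\{0\}$ and a constant $L_0$ with the following property. For each $\delta>0$, some $\varphi$ supported in $B$ satisfies $|\varphi|\le\delta$ and $|\nabla\varphi|\le L_0$, and the system with input field $g/(1+\varphi)$ is not dissipative on $\mathbb X$.

*Proof.* By controllability and $n\ge2$, there are arbitrarily small $(x_0,v_0)$ with $h(x_0)\ne0$ and $f(x_0,v_0)$ not parallel to $g(x_0)$. Take a small box $B$ around $x_0$ within the steering neighbourhood of Lemma 7(c), on which $h\ne0$. Choose coordinates $(\xi,\tau)$ with $g=\partial_\tau$ such that the $\xi$-component $a$ of $f(\cdot,v_0)$ has $a_1>0$.

Let $b$ be smooth and supported in the interior of $B$, with $b=\pm1$ on two smaller boxes $D\times I_\pm$. For $N\geq1$ and $0<t\le1/N$, put
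$$W=Nt\sin(\xi_1/t)\,b,\qquad\varphi=\partial_\tau W/h.$$
Then $|\varphi|\le CNt$ and $|\nabla\varphi|\le CN$. Let $t$ be so small that $|\varphi|\le1/2$. After rescaling the input, the modified system has the original dynamics and the output $h+\partial_\tau W$.

Suppose it has a storage function $\lambda$, normalized by $\lambda(0)=0$. By (4), $\lambda=\int_0^\tau h\,\mathrm d\tau+W+Z(\xi)$ on $B$. Steering to and from the origin gives $|Z|\le C$, uniformly in $N$ and $t$. Lemma 7(b) gives
$$a\cdot\nabla Z\le C\mp Na_1\cos(\xi_1/t)\quad\text{on }D\times I_\pm.$$
Let $\sigma$ and $\omega_\pm$ be smooth probability densities supported inside $D$ and $I_\pm$. Test the two inequalities with $\sigma(\xi)\omega_\pm(\tau)(1\pm\cos(\xi_1/t))/a_1$ and add them.

On the left, $\nabla Z$ is paired with a field whose first component is $2\sigma$. Its divergence is thus bounded independently of $t$, and so is the left-hand side. Hence
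$$2N\int\sigma\cos^2(\xi_1/t)\,\mathrm d\xi\le C.$$
The integral tends to $1/2$ as $t\to0$. For a fixed large $N$, this is a contradiction for all small $t$. ∎

The class in [1] permits an unknown nonlinear dependence on the input. In that case even one input is too many.

**Proposition 14 (Input affinity is needed).** Let $m=1$ and $\nabla h(0)\ne0$, and let the linearization be controllable. Let $u_0>0$, and let $\psi$ be smooth and supported in $(u_0/2,2u_0)$ with $\psi(u_0)=1$. For every $\varepsilon>0$, the system
$$\dot x=f(x,v)+g(x)(u+\varepsilon\psi(u)),\qquad y=h(x)$$
is not dissipative on $\mathbb X$.

*Proof.* Small inputs are unaffected, so a storage function would satisfy Lemma 7(c). Set $v=0$ and alternate rapidly, with equal dwell times, between $u=u_0$ and $u=-(u_0+\varepsilon)$. The effective input has mean zero, while $u$ has mean $-\varepsilon/2$. In the limit, along $\dot x=f_0(x)$,
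$$\lambda(x(T))-\lambda(x(0))\le\int_0^T\left(p(x,0)-\tfrac\varepsilon2h(x)\right)\mathrm dt.$$
Take $x(0)=\mu\nabla h(0)$ and a small fixed $T$. As $\mu\downarrow0$, the right-hand side is at most $-c\mu$ and the left-hand side is at least $-C\mu^2$. This is a contradiction. ∎

The support of $\psi$ can avoid all sampled inputs, so finite data cannot exclude this system.

## VII. Several unweighted inputs

By Theorem 8, for $m\ge2$ one must weaken the property or strengthen the prior knowledge. We first weaken the property. Let $\nu^*$ be the infimum of all $\nu\ge0$ for which every consistent system is dissipative on $\mathbb X$ with supply rate $s+\nu|u|^2$.

**Proposition 15 (Order of the shortage).** Let $m\ge2$ and $G(0)\ne0$, let the linearization be controllable, and let a $C^2$ function $V$ satisfy (10) on $\mathbb X$. Consider exact measurements with declared noise bound $\delta$ at $\rho$-dense points, where $\rho^{k+1}\le\delta$. For small $\delta$,
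$$c\,\delta^{2k/(k+1)}\le\nu^*\le C\,\delta^{2k/(k+1)}.$$
The upper bound is attained with a common storage function.

*Proof.* By (3) and (10), along every consistent system,
$$\dot V-s\le-(c-Ce)|z|^2+Ce|x||u|\le Ce^2|u|^2$$
for small $e$. This gives the upper bound.

For the lower bound, note that $Dh(0)G(0)=G(0)^T\nabla^2V(0)G(0)$ is symmetric. Choose a matrix $E$ such that $EG(0)$ is not symmetric. Let $t=\delta^{1/(k+1)}$, and add $\varepsilon t^k\chi(x/t)Ex$ to $h$, where $\chi$ is a cutoff equal to one near zero. For a small fixed $\varepsilon$, the new system is consistent.

The skew-symmetric part of its high-frequency gain has norm at least $ct^k$. In the frequency condition of Lemma 7(c), take $v=0$ and let $u$ be a suitable unit eigenvector of that part. Since $x=G(0)u/(\mathrm i\omega)+O(\omega^{-2})$, we get $\nu\ge ct^k/\omega-C/\omega^2$ for large $\omega$. Maximizing over $\omega$ gives $\nu\ge ct^{2k}$. ∎

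The lower bound uses only small inputs, so it persists under input constraints.

Alternatively, first principles may show that the fields $(g_i,h_i)$ on $\mathbb D\times\mathbb R$ span an involutive distribution. We call such a system *integrable*. Mechanical systems with configuration-dependent force directions and collocated outputs are integrable, because the $g_i$ commute and $h_i=L_{g_i}H$ for the unknown Hamiltonian $H$.

**Proposition 16 (Integrable systems).** Let $\theta:\mathbb R^n\to\mathbb R^m$ be polynomial with $\theta(0)=0$. Suppose that, for all systems in (3):

- $N=D\theta\,G$ is invertible on $\mathbb X'$;
- $K$ bounds $D\theta$, $N^{-1}$, $\bar G=GN^{-1}$, and the first derivatives of the last two on $\mathbb X'$;
- $K\max_{\mathbb X}|\theta|<d$.

Then Theorem 10 holds for the integrable systems in the envelope, with $D(\hat h-\hat G^T\nabla V)$ in (8) and a constant $\Gamma$ depending only on $K$ and $\bar R$. If these hypotheses hold with fixed $K$ for all small $e$, and (10) has a $C^2$ solution near $\mathbb X'$, then the test is feasible for small $e$.

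*Proof.* Let $r=h-G^T\nabla V$. The map $(x,w)\mapsto(x,w-V(x))$ carries $(g_i,h_i)$ to $(g_i,r_i)$, so these fields are involutive too. Recombining them by $N^{-1}$ gives fields $Y_i=(\bar g_i,\bar r_i)$ with $L_{Y_i}\theta$ equal to the $i$th unit vector. Their brackets lie in their span and annihilate $\theta$, and hence vanish.

Let $\gamma$ solve $\dot\gamma=-\bar G(\gamma)\theta(x)$ with $\gamma(0)=x\in\mathbb X$. It stays in the interior of $\mathbb X'$ for unit time. Define
$$W(x)=\int_0^1\bar r(\gamma(t))^T\theta(x)\,\mathrm dt.$$
The time-one flow of $-\sum_i\theta_i(x)Y_i$ takes $(x,W(x))$ to the set $\{\theta=0,\ w=0\}$. As the flows of the $Y_i$ commute, the graph of $W$ is locally invariant under each of them. Thus $G^T\nabla W=r$.

Differentiating the integral, with $|\theta(x)|\le K|x|$ and $|\gamma|\le(1+K^2)|x|$, gives $|\nabla W|\le\Gamma\eta|x|$. The rest follows as in Theorem 10 and in the implication (iii)⇒(iv) of Theorem 12. ∎

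Unlike Theorem 12, this condition is only sufficient, and it requires $\mathbb X$ to be small relative to $\mathbb X'$.

## VIII. Conclusions

For input-affine systems with unconstrained inputs and a known equilibrium, the number of unweighted inputs decides whether derivative bounds and finite data can verify dissipativity. With two or more such inputs they cannot, unless further structure is known. With one input and a controllable linearization, they can exactly for the strictly dissipative, non-trapping systems. A common storage function never achieves this, whereas a polynomial storage function with a system-dependent correction always does.

The completeness result gives no degree bounds, and the constant (5) is a worst-case estimate that we have not evaluated numerically. Sharper pointwise bounds on the correction, uncontrollable linearizations, and data without state measurements remain open.
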